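\documentclass{article}

\usepackage{booktabs}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\hc}{\hat{C}}
\newcommand{\sys}{\ensuremath{\mathrm{CB}_n}}
\newcommand{\kd}{\ensuremath{\mathit{KD45}_n}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Common Belief in Two Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Common belief is defined by paths of any length, but two steps are
enough for a completeness proof. {\AA}gotnes has shown that for
$n \geq 2$ agents with KD45 beliefs, in the language whose only
modality is common belief, the valid formulas are axiomatised by KD4,
a shift-reflexivity axiom and a counting axiom that depends on $n$.
We give a short proof of this theorem that treats all $n \geq 2$ at
once. In place of a recursive tree construction it uses a single
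model, whose states are $(n+1)$-tuples of maximal consistent sets and
whose relations are equations between coordinates. The proof also
gives strong completeness, and hence compactness, for this language.
\end{abstract}

\section{Introduction}

A formula is common belief, written $C\phi$, when it holds at the end
of every non-empty path along the agents' accessibility relations
\cite{fhmv}. If each agent's beliefs obey KD45, then $C$ obeys D and 4
but may violate 5 \cite{bn,aw}. Which laws does it obey, exactly? The
classical axiomatisations \cite{fhmv} describe $C$ through its
interaction with the individual belief operators. For the language
with $C$ alone the question was raised by Herzig and answered by
{\AA}gotnes \cite{cbr}: with $n \geq 2$ agents, one has to add to KD4
the axiom $C(C\phi \rightarrow \phi)$, attributed there to Bonanno,
and an axiom that counts the agents. The resulting system is called
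$\sys$.

The completeness proof in \cite{cbr}, the only earlier one we know of,
builds a model for one formula at a time. Sahlqvist's theorem and an
iterated elimination of witnesses provide the successors of a root.
The canonical model is then unravelled into a tree of clusters, by a
mutual recursion on paths and states, and agents are assigned to edges
according to branch and parity. Truth is transferred by a bisimulation
away from the root and by a separate induction at the root. This is
carried out for two agents, and the changes needed for more are then
outlined.

Is the tree needed? We show that it is not. Take as states suitable
tuples $x = (x_0,x_1,\ldots,x_n)$ of maximal consistent sets, and put
\[R_i xy \quad\text{iff}\quad y_0 = y_i = x_i.\]
These relations are transitive and Euclidean by their very form, and
the formulas true at $x$ turn out to be the members of $x_0$. There is
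no recursion, no root and no case distinction on $n$, and all we take
from the literature are the basic facts about maximal consistent sets.
The conclusion is also stronger than in \cite{cbr}: every consistent
\emph{set} of formulas is satisfiable.

We keep two ideas from \cite{cbr}: the counting axiom lets $n$
successors of a state stand in for the others, and a canonical
transition can be simulated by changing agents at a copy of a
reflexive state. What changes is how each is carried out. The shape of
our states is borrowed from Harsanyi's type spaces \cite{harsanyi}
(see also \cite{bh}), where a state lists a state of nature and one
type for each agent. Our use of maximal sets in
Lemma~\ref{lemma:cover} is in the spirit of the maximality principles
of Fine and Esakia (see \cite{ab}). No result on type spaces or
maximality principles is assumed.

Sections~\ref{sec:lang} and~\ref{sec:ax} recall the semantics and the
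axioms, and verify soundness. Section~\ref{sec:completeness} contains
the whole completeness proof. Section~\ref{sec:reflexive} applies the
same model to the reflexive variant of common belief, and
Section~\ref{sec:conclusions} sums up.

\section{Language and Semantics}
\label{sec:lang}

Fix a set $P$ of atoms and the agents $N = \{1,\ldots,n\}$. Formulas
are given by
\[\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid C\phi
  \qquad (p \in P),\]
and $\hc\phi$ abbreviates $\neg C\neg\phi$. For a binary relation $Q$
we put $Q(s) = \{t : Qst\}$.

A \emph{$\kd$ model} $M = (W,R,V)$ consists of a non-empty set $W$, a
set $V(p) \subseteq W$ for each atom $p$, and a relation $R_i$ on $W$
for each $i \in N$ that is serial, transitive and Euclidean. These
three conditions amount to
\begin{equation}
  \label{eq:kd45}
  R_i(s) \neq \emptyset, \qquad\text{and}\qquad
  R_i st \text{ implies } R_i(t) = R_i(s).
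\end{equation}
As in \cite{cbr}, $R^*$ denotes the transitive closure of
$R_1 \cup \cdots \cup R_n$, so $R^*st$ means that there is a path of
one or more steps from $s$ to $t$. Atoms and Boolean connectives have
their usual truth conditions, and
\[M,s \models C\phi \quad\text{iff}\quad
  M,t \models \phi \text{ for all } t \in R^*(s).\]

\section{Axiomatisation}
\label{sec:ax}

Table~\ref{tab:ax} lists the axioms and rules of $\sys$. We use the
counting axiom $Cn$ in its equivalent dual form, obtained by negating
each $\phi_i$ and contraposing:
\begin{equation}
  \tag{$\hc n$}
  \bigwedge_{1 \leq i \leq n+1} \hc\phi_i \rightarrow
  \hc \bigvee_{1 \leq i < j \leq n+1} (\hc\phi_i \wedge \hc\phi_j).
\end{equation}

\begin{table}[ht]
  \centering
  \begin{tabular}{ll}\toprule
    propositional tautologies & $\mathit{Prop}$\\
    $C(\phi\rightarrow\psi)\rightarrow(C\phi\rightarrow C\psi)$ & $K$\\
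    $C\phi\rightarrow\hc\phi$ & $D$\\
    $C\phi\rightarrow CC\phi$ & $4$\\
    $C(C\phi\rightarrow\phi)$ & $Cc$\\
    $\bigl(C\bigwedge_{1\leq i<j\leq n+1}(C\phi_i\vee C\phi_j)\bigr)
      \rightarrow\bigvee_{1\leq i\leq n+1}C\phi_i$ & $Cn$\\
    \midrule
    $\phi,\ \phi\rightarrow\psi \ / \ \psi$ & $\mathit{MP}$\\
    $\phi \ / \ C\phi$ & $\mathit{Nec}$\\
    \bottomrule
  \end{tabular}
  \caption{The system $\sys$ of \cite{cbr}.}
  \label{tab:ax}
\end{table}

The soundness argument is that of \cite{cbr}; we include it to keep
the paper self-contained.

\begin{lemma}
  \label{lemma:sound}
  Every theorem of $\sys$ is valid on all $\kd$ models.
\end{lemma}
\begin{proof}
  $C$ is the box of the serial and transitive relation $R^*$, which
  accounts for everything except $Cc$ and $Cn$.

  For $Cc$, suppose $R^*st$, by a path whose last step belongs to
  agent $i$. Then $R_itt$ by \eqref{eq:kd45}, so
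  $C\phi\rightarrow\phi$ holds at $t$.

  For $\hc n$, choose paths from $s$ to states satisfying
  $\phi_1,\ldots,\phi_{n+1}$ respectively. Two of them, say those for
  $\phi_j$ and $\phi_k$, begin with a step of the same agent $i$. Take
  any $t \in R_i(s)$. As $R_i(t) = R_i(s)$, both paths can be started
  at $t$ instead of $s$, so $\hc\phi_j\wedge\hc\phi_k$ holds at $t$.
\end{proof}

\section{Completeness}
\label{sec:completeness}

Let $n \geq 2$. We define one $\kd$ model in which every
$\sys$-consistent set is satisfied. The plan is this:
\begin{itemize}
  \item Each maximal consistent set has $n$ successors that between
  them see all of its successors (Lemma~\ref{lemma:cover}).
  \item A state is a maximal consistent set together with such a list
  of successors, one for each agent (Definition~\ref{def:model}).
  \item A step of agent $i$ copies coordinate $i$ to coordinate $0$
  and may change the other agents' coordinates. So $i$ can write any
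  successor of her own coordinate into the coordinate of another
  agent, who then copies it to coordinate $0$. Each canonical
  transition is simulated by two such steps
  (Lemma~\ref{lemma:steps}).
\end{itemize}

\begin{definition}[Canonical relation]
  $W^c$ is the set of maximal $\sys$-consistent sets (MCSs). An MCS
  $w$ \emph{sees} a set $X$ of formulas if $\hc\phi \in w$ for all
  $\phi \in X$. If $w$ sees an MCS $v$, we write $R^cwv$ and call $v$
  a \emph{successor} of $w$.
\end{definition}

Thus $R^c$ is the usual canonical relation. The following facts hold
for every normal modal logic \cite[Section~4.2]{bdrv}.
\begin{itemize}
  \item[(F1)] Every consistent set is included in an MCS.
  \item[(F2)] $R^cwv$ iff $\{\phi : C\phi \in w\} \subseteq v$.
  \item[(F3)] $\hc\phi \in w$ iff some successor of $w$ contains
  $\phi$. Dually, $C\phi \in w$ iff every successor of $w$ contains
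  $\phi$.
\end{itemize}

\begin{lemma}
  \label{lemma:basic}
  $R^c$ is serial and transitive, and every successor of an MCS sees
  itself.
\end{lemma}
\begin{proof}
  By $\mathit{Nec}$ and $D$ every MCS contains $\hc\top$, so it has a
  successor by (F3). For the rest we use (F2). If $R^cwu$, $R^cuv$ and
  $C\phi \in w$, then $CC\phi \in w$ by axiom 4, so $\phi \in v$; thus
  $R^cwv$. By $Cc$ a successor contains every formula
  $C\phi\rightarrow\phi$, so it sees itself.
\end{proof}

\begin{lemma}
  \label{lemma:cover}
  For every $x_0 \in W^c$ there are $x_1,\ldots,x_n \in W^c$, not
  necessarily distinct, such that
  \begin{equation}
    \label{eq:state}
    \{x_1,\ldots,x_n\} \;\subseteq\; R^c(x_0) \;\subseteq\;
    R^c(x_1) \cup \cdots \cup R^c(x_n).
  \end{equation}
\end{lemma}
\begin{proof}
  Call a set $X$ of formulas \emph{visible} if some successor of $x_0$
  sees it. By (F1) and (F2), this says that
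  \[\{\phi : C\phi \in x_0\} \cup \{\hc\phi : \phi \in X\}\]
  is consistent. So a set is visible iff all its finite subsets are,
  and by Zorn's lemma every visible set is included in a maximal
  visible set.

  There are at most $n$ maximal visible sets. For suppose that
  $X_1,\ldots,X_{n+1}$ are distinct ones. For $i<j$, the set
  $X_i \cup X_j$ is not visible, by maximality, so we can choose a
  finite subset of it that is not visible. Let $F$ be the union of
  these finitely many finite sets, and put
  \[\phi_i = \bigwedge\{\hc\psi : \psi \in X_i \cap F\}
    \qquad (1 \leq i \leq n+1).\]
  Since $X_i$ is visible, $\hc\phi_i \in x_0$ for each $i$. By $\hc n$
  and (F3), some successor $u$ of $x_0$ contains $\hc\phi_i$ and
  $\hc\phi_j$ for some $i<j$. For each $\psi \in (X_i \cup X_j)\cap F$
  we then have $\hc\hc\psi \in u$, and so $\hc\psi \in u$ by axiom 4.
  Hence $(X_i \cup X_j)\cap F$ is visible, contrary to the choice
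  of~$F$.

  By Lemma~\ref{lemma:basic}, $x_0$ has a successor, and each of its
  successors sees itself and is therefore visible. So there is at
  least one maximal visible set, and we can list them all as
  $X_1,\ldots,X_n$, with repetitions if necessary. Let $x_i$ be a
  successor of $x_0$ that sees $X_i$. Each successor of $x_0$ is
  included in some $X_i$, and is then seen by $x_i$.
\end{proof}

\begin{definition}[Tuple model]
  \label{def:model}
  The model $M = (W,R,V)$ is given by:
  \begin{itemize}
    \item $W$ is the set of all tuples $x = (x_0,x_1,\ldots,x_n)$ of
    MCSs that satisfy \eqref{eq:state};
    \item $R_ixy$ iff $y_0 = y_i = x_i$, for $i \in N$ and
    $x,y \in W$;
    \item $V(p) = \{x \in W : p \in x_0\}$.
  \end{itemize}
\end{definition}

If an MCS $v$ sees itself, then the constant tuple
$\bar v = (v,\ldots,v)$ satisfies \eqref{eq:state}. So by
Lemma~\ref{lemma:basic}, $\bar v \in W$ whenever $v$ is a successor of
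some MCS.

\begin{lemma}
  \label{lemma:kd45}
  Each $R_i$ is serial, transitive and Euclidean.
\end{lemma}
\begin{proof}
  We check \eqref{eq:kd45}. Let $x \in W$. As $x_i$ is a successor of
  $x_0$, the constant tuple $\overline{x_i}$ is in $W$, and it belongs
  to $R_i(x)$. The set $R_i(x)$ depends only on $x_i$, and $R_ixy$
  implies $y_i = x_i$, hence $R_i(y) = R_i(x)$.
\end{proof}

\begin{lemma}
  \label{lemma:steps}
  For every $x \in W$, $\{y_0 : R^*xy\} = R^c(x_0)$.
\end{lemma}
\begin{proof}
  Whenever $R_ixy$, we have $y_0 = x_i \in R^c(x_0)$. Since $R^c$ is
  transitive, the inclusion from left to right follows.

  Conversely, let $v \in R^c(x_0)$. By \eqref{eq:state}, $x_i$ sees
  $v$ for some $i \in N$. Let $y$ be the tuple with $x_i$ in
  coordinates $0$ and $i$, and $v$ in all others. It satisfies the
  first inclusion of \eqref{eq:state} because $x_i$ sees both itself
  and $v$, and the second because $y_0 = y_i$. So $y \in W$ and
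  $R_ixy$. As $n \geq 2$, there is an agent $j \neq i$. Then
  $y_j = v$, so $R_jy\bar v$, and therefore $R^*x\bar v$.
\end{proof}

For example, when $n=2$ and $i=1$, the two steps are
\[(x_0,x_1,x_2) \xrightarrow{\ 1\ } (x_1,x_1,v)
  \xrightarrow{\ 2\ } (v,v,v).\]

\begin{theorem}
  \label{thm:main}
  Let $n \geq 2$. A formula is a theorem of $\sys$ iff it is valid on
  all $\kd$ models. Moreover, $\sys$ is strongly complete: every
  $\sys$-consistent set of formulas is satisfied at some state of a
  $\kd$ model.
\end{theorem}
\begin{proof}
  Soundness is Lemma~\ref{lemma:sound}. We show by induction on $\phi$
  that $M,x \models \phi$ iff $\phi \in x_0$, for all $x \in W$. The
  atomic and Boolean cases are immediate, and
  \begin{align*}
    M,x \models C\phi
    &\iff \phi \in y_0 \text{ for all } y \in R^*(x)
      && \text{(induction hypothesis)}\\
    &\iff \phi \in v \text{ for all } v \in R^c(x_0)
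      && \text{(Lemma~\ref{lemma:steps})}\\
    &\iff C\phi \in x_0 && \text{(F3).}
  \end{align*}
  Now let $\Gamma$ be consistent. Extend it to an MCS $x_0$ by (F1),
  and extend $x_0$ to a tuple $x \in W$ by Lemma~\ref{lemma:cover}.
  Then all of $\Gamma$ holds at $x$, and $M$ is a $\kd$ model by
  Lemma~\ref{lemma:kd45}. In particular, if $\phi$ is not a theorem,
  taking $\Gamma = \{\neg\phi\}$ shows that $\phi$ is not valid.
\end{proof}

\section{Reflexive transitive closure}
\label{sec:reflexive}

The tuple model also handles the variant of common belief in which the
empty path is allowed, for which a proof is sketched in
\cite[Theorem~3]{cbr}.

\begin{theorem}
  \label{thm:s4}
  Let $n \geq 2$, and interpret $C$ by the reflexive closure of $R^*$.
  Then S4 is sound and strongly complete for the class of $\kd$
  models.
\end{theorem}
\begin{proof}
  Soundness holds because $C$ is now the box of a preorder. For
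  completeness, repeat Section~\ref{sec:completeness} with maximal
  S4-consistent sets. Now $R^c$ is reflexive and transitive, so
  Lemma~\ref{lemma:basic} holds, and Lemma~\ref{lemma:cover} holds
  with $x_1 = \cdots = x_n = x_0$. In Lemma~\ref{lemma:steps} the
  empty path contributes only $x_0$, which is already in $R^c(x_0)$.
  Nothing else changes.
\end{proof}

The statement in \cite{cbr} includes $n=1$, but that case has to be
excluded. With one agent, all states reachable from $s$ have the same
non-empty set $R_1(s)$ of $R_1$-successors, so
$\hc Cp \rightarrow C\hc p$ is valid. This is not a theorem of S4: it
fails at the root of a reflexive three-point fork with $p$ true at one
tip only.

\section{Conclusions}
\label{sec:conclusions}

The completeness of $\sys$ for $n \geq 2$ comes down to two
observations. The successors of an MCS are all seen from $n$ of them,
which is the only place where the counting axiom is needed. And a
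canonical transition can be made in two steps between tuples, which is
the only place where a second agent is needed.

Since derivations are finite, Theorem~\ref{thm:main} also shows that
the language with $C$ alone is compact over $\kd$ models for
$n \geq 2$. This is lost once individual belief operators are added.
Writing $E$ for ``everybody believes'', the familiar set
$\{\neg Cp, Ep, EEp, \ldots\}$ is unsatisfiable although each of its
finite subsets is satisfiable.

\end{document}
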